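# Strategic Inventories under Price Commitment in a Supply Chain with Downstream Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manufacturer who announces wholesale prices in advance is commonly held to eliminate strategic inventories, and to lose by doing so. We examine a two-period supply chain with linear demand, observable inventories and $n$ identical Cournot retailers, taking strategies under the commitment contract to be pure. For every $n\ge2$, we show that commitment earns the manufacturer at least as much as any equilibrium of the dynamic contract. Whenever the dynamic contract generates inventory, commitment also generates inventory and earns him strictly more. We solve the commitment game in closed form for a duopoly. We also let $n$ grow while $n+1$ times the normalised holding cost tends to $\eta$. If $4/27\le\eta<1$, then in every commitment equilibrium on the order of $\sqrt n$ retailers stockpile, and their share of second-period sales tends to $1-\eta$. Below $4/27$, the manufacturer's best and worst equilibrium gains separate, and we find the asymptotic value of each.

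## 1. Introduction

### 1.1. Background

A retailer can aim her inventory at two targets. The first is her supplier, who must cut his price when she needs less from him. The second is her rivals, who must cut their orders when she is certain to sell more.

Anand et al. (2008) study the first motive with a single retailer. A commitment contract, which fixes both wholesale prices at the outset, removes this motive. Yet the manufacturer prefers the dynamic contract, under which he prices period by period. Hu et al. (2021) report the same conclusions for two Cournot retailers.

Commitment, however, leaves the second motive intact. It also lets the manufacturer decide how costly it is to act on that motive. We therefore ask whether he should use commitment to *create* strategic inventories, and how much he can gain from them.

### 1.2. Literature Review

Several studies add competition to the model of Anand et al. Desai et al. (2010) examine forward buying in competitive channels. Li et al. (2022) consider two rival chains and find that strategic inventory can hurt all firms. Roy et al. (2022) compare short-term and long-term contracts when competing suppliers share a reseller.

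Hu et al. (2021) is our starting point. Their Lemma 2 states that commitment yields constant prices and no inventory at any holding cost. Their Propositions 1 and 2 conclude that inventory requires a dynamic contract, and that all parties prefer that contract. Their proof covers the cases in which both retailers reorder or neither does. The remaining case changes these conclusions.

That early output can confer Stackelberg leadership is well known (Arvan, 1985; Saloner, 1987; Pal, 1991). Mitraille and Moreaux (2013) analyse $n$ Cournot firms with exogenous costs and obtain equilibria in which some firms store and lead. The retailers' game at fixed prices is essentially theirs. We claim no novelty for its solution, which Lemma 2 rederives in the form we need.

The closest vertical model is that of Cvsa and Gilbert (2002). They show that a supplier can use early-purchase prices to shape leadership in a downstream duopoly with uncertain demand. The idea that a supplier can profit from inducing leadership should be credited to them.

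To our knowledge, these works do not rank the two contracts once both motives are allowed, nor do they solve the manufacturer's commitment problem with many retailers. We give the ranking for every $n\ge2$, the exact commitment outcome for $n=2$, and its asymptotic behaviour for large $n$.

Section 2 sets out the model, Section 3 presents the findings, and Section 4 concludes. Proofs are in the appendices.

## 2. The Model

We use the model of Hu et al. (2021) with $n\ge2$ retailers. Inverse demand in each period is $a-bQ$, with units chosen so that $a=b=1$. Production is free, and the wholesale prices $w_1,w_2\in[0,1]$ are common to all retailers.

In period 1, the retailers simultaneously choose sales and inventories $I_j\ge0$. Holding costs $h>0$ per unit, so a stored unit costs $c=w_1+h$. Inventories are observed. In period 2, each retailer may reorder, and she sells everything she has.

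Second-period play does not condition on first-period sales, which are by then irrelevant to payoffs. First-period sales are therefore the Cournot quantities. They earn the manufacturer $\nu w_1(1-w_1)$, where
$$N=n+1,\qquad \nu=n/N.$$

Let $Q$ be total second-period sales, $J=\sum_j I_j$ total inventory, and $F=Q-J$ total reorders. Put $A=1-w_2$, and let $s=A-Q$ be the retail margin. In the second-period Cournot equilibrium, retailer $j$ sells $\max\{I_j,s\}$. Hence $s$ is the unique root of $s+\sum_j\max\{I_j,s\}=A$, namely
$$s=\min_{K\subseteq\{1,\dots,n\}}\frac{A-I_K}{N-|K|},\qquad I_K=\sum_{j\in K}I_j. \tag{1}$$
Her second-period profit is $\pi_j=s\max\{I_j,s\}+w_2I_j$. Net of the cost of her inventory, it is $U_j=\pi_j-cI_j$.

Without inventories, the manufacturer earns at most $\nu/2$, attained at $w_1=w_2=1/2$. His *gain* $G$ is his total profit minus $\nu/2$. Subtracting the retailers' profits from the channel's gives
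$$G=\frac1{4N}-\nu\left(w_1-\tfrac12\right)^2-\left(Q-\tfrac12\right)^2-\sum_jU_j-hJ. \tag{2}$$
Let $\Delta=A/N-s\ge0$ be the excess of $Q$ over Cournot output. Adding up his revenues gives
$$G=w_2\Delta+(w_1-w_2)J-\nu\left(w_1-\tfrac12\right)^2-\nu\left(w_2-\tfrac12\right)^2. \tag{3}$$
By (3), charging $1/2$ in both periods secures $G\ge0$ under either contract, and $G>0$ requires inventory.

### 2.1 Dynamic Wholesale Contract

Here the manufacturer chooses $w_2$ after observing the inventories. A *dynamic equilibrium* is any subgame-perfect Nash equilibrium (SPNE), pure or mixed. Public randomisation may also be allowed, in which case an equilibrium exists (Harris et al., 1995). Lemma 1 bounds all these equilibria at once. Define
$$(h_n,B_n)=\begin{cases}\left(\dfrac1{12},\dfrac1{48}\right),&n=2,\\[2mm] \left(\dfrac3{10N},\dfrac{n^2+1}{2N^4}\right),&n\ge3.\end{cases}$$

*Lemma 1*

*In every dynamic equilibrium, the expected gain is at most $B_n(1-h/h_n)^+$. If $h>h_n$, no inventory is carried and the gain is zero.*

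The proof is in Appendix A.

### 2.2 Commitment Wholesale Contract

Here both prices are announced first. A *commitment equilibrium* is a pure-strategy SPNE. Let
$$e=w_1+h-w_2$$
be the net cost of buying early, so that $U_j=s\max\{I_j,s\}-eI_j$.

For $1\le m\le n$, write $k=n-m$ and $M=m+1$, and define
$$\alpha_m=M+\frac{(k+1)M^{3/2}}{(\sqrt M-1)^2},\qquad \beta_m=M+\frac{(k+1)M(2\sqrt m-1)}{(\sqrt m-1)^2},$$
except that $\alpha_n=0$ and $\beta_1=\infty$.

*Lemma 2*

*At every pair of committed prices, the retailers' game has a pure equilibrium.*

*(a) Let $e>0$. The pure equilibria are exactly the profiles in which $m\ge1$ followers hold nothing, $k=n-m$ leaders each hold $y=(A-Me)/(k+1)$, and $\alpha_m\le A/e\le\beta_m$. If $k\ge1$, then $U_j=y^2/M$ for a leader, $U_j=s^2$ for a follower, and*
$$s>e,\qquad (\sqrt m-1)^2s\le me,\qquad \sqrt M\,s\le y\le2\sqrt M\,s. \tag{4}$$

*(b) Let $e>0$. If $A/e$ exceeds $\beta_n=nN/(\sqrt n-1)^2$ by a sufficiently small amount, every pure equilibrium has exactly one leader.*

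*(c) Let $e\le0$. The profile $I_j=(1-c)/N$ is an equilibrium, and it is the only pure one if $e<0$. In every pure equilibrium, at most one retailer reorders.*

The proof is in Appendix B. It also shows that commitment equilibria exist, and that their gains have a largest value $\overline G$ and a smallest value $\underline G$.

For example, take $n=2$ and $w_1=w_2=1/2$. Against a rival with no stock, a retailer who stores $1/4-h$ earns $(1/4-h)^2/2$. This exceeds the Cournot profit $1/36$ when $h<(3-2\sqrt2)/12$. At such costs, zero inventory is not an equilibrium even at constant prices.

## 3. Results and Findings

### 3.1 Comparison of Commitment vs. Dynamic Contracts

With one retailer and $h<1/4$, the manufacturer gains $(1-4h)^2/68$ under the dynamic contract and nothing under commitment (Anand et al., 2008). Proposition 1 shows that no other number of retailers gives this ranking.

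*Proposition 1*

*Let $n\ge2$.*

*(a) If $0<h\le h_n$, every commitment equilibrium has positive inventory and gives the manufacturer strictly more than every dynamic equilibrium.*

*(b) If $h>h_n$, no dynamic equilibrium has inventory, and every commitment equilibrium gives him at least as much as every dynamic equilibrium.*

*For $n\ge500$, both statements also hold, in expectation, for mixed SPNE of the commitment game.*

The proof is in Appendix D. The intuition is that a leader enlarges total sales at a given wholesale price. Under the dynamic contract, a large stock also provokes a price cut, which helps only the leader's rivals and so discourages leadership. Commitment protects her from that cut.

### 3.2 The Downstream Duopoly

Let $\epsilon=(3-2\sqrt2)/6$ and $h'=6\epsilon/(7+2\epsilon)\approx0.0243$. Define
$$D(h)=15+7\sqrt2-(12+14\sqrt2)h,\qquad \Gamma(h)=\frac{D(h)^2}{96(14+3\sqrt2)}-\frac16-\frac23\left(\frac12-h\right)^2.$$
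The concave quadratic $\Gamma$ has one positive root, $h''\approx0.0844$, which exceeds $1/12$.

*Proposition 2*

*Let $n=2$ and $h\ne h''$. The commitment equilibrium outcome is unique up to the retailers' names.*

*(a) If $h\le h'$, one retailer holds $\frac14-\frac{2h}3$, the other holds nothing, and*
$$w_1=\frac12-\frac h4,\qquad w_2=\frac12+\frac h6,\qquad G=\frac1{48}-\frac h4+\frac{h^2}6.$$

*(b) If $h'<h<h''$, let $A=3D(h)/(112+24\sqrt2)$. One retailer holds $\sqrt2A/3$, the other holds nothing, and*
$$w_2=1-A,\qquad w_1=w_2-h+\epsilon A,\qquad G=\Gamma(h).$$

*(c) If $h>h''$, both prices are $1/2$ and no inventory is carried.*

*For $h\le1/12$, both retail prices and the retailers' joint profit are strictly lower than in the dynamic outcome given by Hu et al. (2021).*

The proof is in Appendix C. Thus consumers join the manufacturer in preferring commitment, throughout the range in which the dynamic contract was reported to be Pareto-dominant. Table 1 gives an example.

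*Table 1 Retailer duopoly at $h=0.02$*

| | Dynamic (Hu et al.) | Commitment |
|---|---|---|
| Wholesale prices | 0.5061, 0.4571 | 0.4950, 0.5033 |
| Retail prices | 0.6708, 0.6381 | 0.6633, 0.6333 |
| Inventories | 0.0286, 0.0286 | 0.2367, 0 |
| Retailer profits | 0.0579, 0.0579 | 0.0563, 0.0452 |
| Manufacturer profit | 0.3349 | 0.3492 |

### 3.3 Inventory Holding Cost with Many Retailers

Without inventory, the manufacturer's second-period profit falls short of the integrated monopoly profit by $1/(4N)$. Hence $4NG$ measures the fraction of this shortfall that he recovers.

*Proposition 3*

*(a) Every commitment equilibrium satisfies $4NG\le\big((1-Nh)^+\big)^2$. If $h>1/N$, it has no inventory.*

*(b) If $n\to\infty$ and $Nh\to\eta\in[0,1]$, then*
$$4N\overline G\to(1-\eta)^2,\qquad 4N\underline G\to(1-\eta)^2-\left(\left(\tfrac4{27}-\eta\right)^+\right)^2.$$

*(c) Suppose also that $0<\eta<1$. Take any sequence of commitment equilibria with $4NG\to(1-\eta)^2$, a condition that is automatic for $\eta\ge4/27$. Then*
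$$\frac JQ\to1-\eta,\qquad \frac{w_2-w_1}h\to\frac12,\qquad 4N\sum_jU_j\to\eta^2,$$
*and the number $k$ of retailers who hold inventory satisfies*
$$\frac{1-\eta}{2\eta}-o(1)\le\frac k{\sqrt n}\le\frac{1-\eta}\eta+o(1).$$

The proof is in Appendix E. Three observations follow.

First, the contracts differ by an order of magnitude. For $\eta<1$, the gain from commitment is of order $1/n$, while Lemma 1 limits the dynamic gain to $O(1/n^2)$.

Second, under the conditions of part (c), the manufacturer's rising price covers about half of the holding cost. A vanishing fraction of the identical retailers then serves a fixed share of the market.

Third, the constant $4/27$ marks the appearance of a second kind of equilibrium. The manufacturer wants few leaders and many followers. If he makes early buying too cheap, almost every retailer may lead instead, and the market returns close to Cournot. The factor $M^{3/2}/(\sqrt M-1)^2$ in $\alpha_m$ has minimum $27/4$ at $M=9$, so the first such equilibrium has eight followers. Guarding against it is inexpensive: at $\eta=0$, he still recovers $713/729$ of the shortfall in the limit.

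## 4. Conclusion

In the linear two-period model, price commitment removes the retailers' reason to stock against the manufacturer, but lets him profit from their reason to stock against one another. For every $n\ge2$, he therefore weakly prefers commitment, and he strictly prefers it whenever the dynamic contract would generate inventory.

These findings assume observable inventories that are sold in full. They also assume pure strategies under commitment, except for the ranking when $n\ge500$. We have not determined the ranking for smaller $n$ when retailers randomise over who leads.

## Appendices

### A. Proof of Lemma 1

Fix $w_1$ and a continuation equilibrium. Let $\pi_j(I)$ be retailer $j$'s profit when the manufacturer responds optimally to the inventory profile $I$. The pointwise bounds below hold for every choice among his optimal prices, so they survive randomisation. Define
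$$W(I)=\frac1{4N}-\left(Q-\tfrac12\right)^2-\sum_j\pi_j(0,I_{-j}),\qquad Z=\mathbb EW-\nu\left(w_1-\tfrac12\right)^2.$$
Each retailer can hold nothing, so (2) gives $\mathbb EG\le Z-h\,\mathbb EJ$. It suffices to prove
$$Z\le h_n\,\mathbb EJ\quad\text{and}\quad Z\le B_n. \tag{5}$$
Indeed, for $h\le h_n$ these give $\mathbb EG\le(1-h/h_n)Z\le(1-h/h_n)B_n$. For $h>h_n$ they give $0\le\mathbb EG\le(h_n-h)\mathbb EJ$.

**The manufacturer's response.** Let $\tau(I)\le1/N$ be the margin (1) at $w_2=0$. If $\tau\le\min_jI_j$, nobody reorders at any price.

Otherwise, at an optimal price, a set $R$ of $m\ge1$ retailers reorders. Let $L=J-I_R$ and $M=m+1$. By (1), revenue at any price $w$ is at least
$$w\left[\tfrac mM(1-w-L)-I_R\right],$$
with equality at the optimal price. That price therefore maximises this quadratic. With $\sigma=(1-L)/M\ge\tau$, we obtain
$$w_2=\frac{1-L}2-\frac{MI_R}{2m},\qquad s=\frac\sigma2+\frac{I_R}{2m},\qquad Q-\frac12=\frac{J-\sigma}2. \tag{6}$$
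In particular,
$$\pi_j(0,I_{-j})\ge\tfrac14\big(\tau(0,I_{-j})^+\big)^2\ge\tfrac14\big(\tau(I)^+\big)^2. \tag{7}$$

**Case (1)** All $I_j\le1/N$.

Here $\tau=1/N$. Put $\psi(y)=\min\{y,1/N-y\}$ and $\Psi=\sum_j\psi(I_j)$. The margin in (6) equals
$$\frac1{2N}+\frac1{2M}\sum_{i\notin R}\left(\frac1N-I_i\right)+\frac1{2m}\sum_{i\in R}I_i.$$
At $(0,I_{-j})$ it is therefore at least $\frac1{2N}+\frac1{2n}\sum_{i\ne j}\psi(I_i)$. Squaring, summing over $j$, and using $(n-1)/n\ge1/2$ gives
$$\sum_j\pi_j(0,I_{-j})\ge\frac n{4N^2}+\frac\Psi{4N}.$$
If $J<1/N$, then (6) also gives $\frac12-Q\ge\frac12(1/N-J)$. Hence
$$4W\le\frac1{N^2}-\left(\left(\tfrac1N-J\right)^+\right)^2-\frac\Psi N. \tag{8}$$

Thus $4W\le1/N^2$. Moreover, $4W\le J/N$. This is clear for $J\ge1/N$. For $J<1/N$ it follows from $\psi(I_j)\ge NI_j(1/N-J)$.

**Case (2)** Some $I_j>1/N$.

Write $\tau=1/N-x$ with $x>0$. If $\tau<0$, then $Q\ge J>1$ and $W<0$.

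Otherwise, let $H=\{j:I_j>\tau\}$ and $\kappa=|H|\ge1$, so that $I_H=\kappa\tau+Nx$. No member of $H$ reorders, and (6) gives $w_2\le(1-I_H)/2$. If nobody reorders, we may take $w_2=0$ without changing $Q$. By (1),
$$1-Q=w_2+s\le w_2+\frac{1-w_2-I_H}{N-\kappa}\le\frac{1-I_H+\tau}2.$$
Hence $2Q-1\ge(\kappa-1)\tau+Nx$. If $\kappa\ge2$, then (7) yields
$$4W\le\frac1N-(\tau+Nx)^2-n\tau^2=-nNx^2<0.$$

If $\kappa=1$, removing the large stock raises $\tau$ to $1/N$. Therefore
$$4W\le\frac1N-N^2x^2-\frac1{N^2}-(n-1)\tau^2\le\frac1{N^2}+\frac{2(n-1)}Nx-N^2x^2.$$
Maximising over $x$ gives $W\le(n^2+1)/(2N^4)$. Since $J\ge1/N+nx$, we also have
$$\frac{6J}{5N}-4W\ge\frac1{5N^2}-\frac45x+N^2x^2>0.$$
For $n=2$, the same bounds give $4W\le\frac19+\frac23x\le J/3$.

The two cases prove (5) for $n\ge3$. For $n=2$ they give $W\le J/12$ and $W\le5/162$, so it remains to show $Z\le1/48$.

**The duopoly.** If $c<3/8$, then $Z\le\frac5{162}-\frac1{96}<\frac1{48}$. Suppose $c\ge3/8$. Put $g_j=0$ when $I_j\le1/4$, and otherwise
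$$g_j=\pi_j(I)-\pi_j(\tfrac14,I_{-j})-\tfrac38\left(I_j-\tfrac14\right).$$
Capping her stock at $1/4$ cannot benefit retailer $j$, so $\mathbb Eg_j\ge0$. It suffices to prove that $W+2g_1+2g_2\le1/48$ at every profile.

Consider a retailer with stock $y$ whose rival holds $i$. Put $\xi=\frac13-y$ and $\zeta=\frac13-i$. By (6), the possible outcomes are those of Table 2. The manufacturer selects a row with the largest entry in the second column.

*Table 2 Second-period outcomes in a duopoly under the dynamic contract*

| Who reorders | $\sqrt{8\times\text{revenue}}$ | Her profit $\pi$ | $\partial\pi/\partial y$ |
|---|---|---|---|
| Only she | $2\xi+\zeta$ | $\frac{(1-i+2y)^2}{16}+\frac{y(1-i-2y)}2$ | $\frac34-\frac{3y}2-\frac{3i}4$ |
| Both | $\sqrt3(\xi+\zeta)$ | $\frac{(2+3y+3i)^2}{144}+\frac{y(2-3y-3i)}4$ | $\frac7{12}-\frac{11y}8-\frac{5i}8$ |
| Only her rival | $\xi+2\zeta$ | $\frac{y(3-3y-2i)}4$ | $\frac34-\frac{3y}2-\frac i2$ |
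| Neither | $0$ | $y(1-y-i)$ | $1-2y-i$ |

Wherever a row applies, its derivative is at most $\frac34-\frac32y$. As $y$ rises, the outcome moves down the table, and the move into the last row is continuous. Only two jumps are possible, and for $y\ge1/4$ they occur with $0\le\xi\le1/12$.

- From the first row to the second, at $\xi=(\sqrt3+1)\zeta$, the jump is
$$\frac{\xi-3\zeta}{12}+\frac{\xi^2+2\xi\zeta}{16}<0.0001.$$
This jump requires $i>7/30$.
- From the second row to the third, at $\zeta=(\sqrt3+1)\xi$, the jump is
$$\frac{y\xi-s(3\xi-\zeta)}4\le\frac{\sqrt3-1}4\,\xi\left(\frac13-\xi\right),$$
where $s\ge y$ is the margin in the second row. This jump requires $i>1/10$. It is below $0.0039$, and below $0.002$ if $i>7/30$.

Integrating from $1/4$ to $y$, we find
$$g\le-\tfrac34\left(y-\tfrac14\right)^2+\begin{cases}0,&i\le1/10,\\0.0039,&1/10<i\le7/30,\\0.0021,&i>7/30.\end{cases}$$

The table also gives $\pi(0,i)=f(i)^2$. Here $f(i)=\frac16+\frac i4$ below $i=(3-\sqrt3)/6\approx0.211$, and $f(i)=(1-i)^+/4$ above it, with either value possible at that point. On the upper range, convexity gives
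$$f(i)^2\ge\tfrac9{256}-\tfrac3{32}\left(i-\tfrac14\right). \tag{9}$$

Now let $y=I_1\ge i=I_2$ and $t=y-\frac14$. Note that $1/48>0.0208$.

(i) Suppose $t\le0$. Then $g_1=g_2=0$ and $\Psi\ge J/3$. Maximising (8) over $J$ gives $W\le25/1296<1/48$.

(ii) Suppose $t>0$ and $i\le1/10$. If nobody reorders, then $Q\ge9/10$, so $W<0$, while $g_1\le0$. Otherwise
$$W=\frac1{12}-\frac{(3y+2i-1)^2+(1-y)^2}{16}-\left(\frac16+\frac i4\right)^2,$$
which decreases in $i$. Setting $i=0$ gives
$$W+2g_1\le\frac{19}{1152}+\frac{3t}{16}-\frac{17t^2}8\le\frac{19}{1152}+\frac9{2176}<0.0207.$$

(iii) Suppose $t>0$ and $1/10<i\le7/30$. Then $f(i)\ge23/120$, and (9) applied to $y$ gives
$$W+2g_1\le\frac1{12}-\left(\frac{23}{120}\right)^2-\frac9{256}+\frac{3t}{32}-\frac{3t^2}2+0.0078<0.0208.$$

(iv) Suppose $t>0$ and $i>7/30$. Put $T=J-\frac12>-\frac1{60}$. Then $Q-\frac12\ge\frac1{16}+\frac T2>0$. If someone reorders, this follows from (6) and $\sigma\le3/8$. Otherwise it follows from $Q=J\ge2/3$. Applying (9) to both stocks gives
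$$W\le\frac1{12}-\frac9{128}-\frac1{256}+\frac T{32}-\frac{T^2}4<0.0102.$$
Since $2g_1+2g_2\le0.0084$, the proof is complete. ∎

### B. Proof of Lemma 2

**Case (1)** $e>0$.

A retailer with $0<I_j\le s$ gains by holding nothing, since $s$ does not change. In equilibrium, each retailer therefore either holds nothing or is a leader with $I_j>s$.

A leader's profit $(s-e)I_j$ is nonnegative, so $s\ge e>0$ whenever a leader exists. Locally $s=(A-J)/M$, and her first-order condition is $I_j=M(s-e)=:y$. Since $y>s$, we need $m\ge1$. The equation $A=Ms+ky$ now gives the stated $y$, and the stated profits follow.

It remains to check global deviations. Let $s_0$ be the margin when the deviator holds nothing. Among stocks in $[0,s_0]$, zero is best and earns $s_0^2$. A stock $I\ge s_0$ earns $(s(I)-e)I$.

For a leader, $s_0=(Ms+y)/(M+1)$. By (1), $s(I)\le s+(y-I)/M$, so no stock above $s_0$ earns more than $y^2/M$. She is therefore optimising exactly when $y/\sqrt M\ge s_0$. Substituting $s=e+y/M$ turns this into
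$$y\ge\frac{M^{3/2}}{(\sqrt M-1)^2}\,e,$$
which is $A/e\ge\alpha_m$. This inequality itself implies $y>s$, and hence $y\ge\sqrt M\,s$.

For a follower, $s_0=s$, and (1) gives $s(I)\le(Ms-I)/m$. The resulting bound on her profit peaks at $I^*=(Ms-me)^+/2$, with value $(I^*)^2/m$. If this exceeds $s^2$, then $I^*>s$ and $0<(Ms-I^*)/m<s$, so the bound is attained. She is therefore optimising exactly when
$$(\sqrt m-1)^2s\le me,$$
which is $A/e\le\beta_m$. It implies $y/s\le M(2\sqrt m-1)/m\le2\sqrt M$. This proves (a).

For $2\le m\le n$, direct calculation gives
$$(\sqrt m-1)^2(\beta_m-\alpha_{m-1})=k\left[M(2\sqrt m-1)-m^{3/2}\right]\ge0.$$
Hence the largest $m$ with $\beta_m\ge A/e$ gives an equilibrium. So does the smallest $m$ with $\alpha_m\le A/e$.

For $m\le n-2$,
$$\alpha_m=\frac M{(\sqrt M-1)^2}\left[(k-1)\sqrt M+M+1\right]>\frac{nN}{(\sqrt n-1)^2}=\beta_n.$$
This proves (b).

**Case (2)** $e\le0$.

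Suppose all rivals hold $(1-c)/N$. They sell at least that much, and every unit costs the deviator at least $c$. She cannot exceed her Cournot profit at cost $c$, so the stated profile is an equilibrium.

Let $e<0$. A retailer with $I_j<s$ gains by raising her stock to $s$, so nobody reorders in equilibrium. The right derivative of her profit is then $s-e-I_j\le0$, which forces $I_j>s$ for all $j$. The first-order conditions become $I_j=(s-e)^+$, and the stated profile is their only solution.

Let $e=0$, and suppose that two retailers reorder. One of them can raise her stock to $s$ at no loss. Her right derivative there is at least $s/2>0$, a contradiction. This proves (c).

**Existence of commitment equilibria.** Stocks above 1 are unprofitable, and payoffs are continuous. The pairs consisting of prices and a pure retailer equilibrium therefore form a compact set.

Let $\overline G$ be the maximum gain on this set. Let $\underline G$ be the supremum, over prices, of the smallest equilibrium gain at those prices. Every commitment equilibrium has gain in $[\underline G,\overline G]$. By compactness, each endpoint is the gain of some pair. Prescribing that pair, with the manufacturer's worst continuation at all other prices, gives an SPNE. ∎

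### C. Proof of Proposition 2

For $n=2$, we have $\alpha_1=\beta_2=1/\epsilon$. Among prices with $e>0$, a one-leader equilibrium therefore exists exactly when $e\le\epsilon A$. It is the only pure equilibrium, up to names, when $e<\epsilon A$.

In this equilibrium $y=A/2-e$ and $s=(A-y)/2$. With $v_t=w_t-\frac12$, its gain is
$$P=\frac1{48}-\frac h4-\frac53v_1^2+v_1v_2-\frac34v_2^2-hv_1+\frac h2v_2.$$

No other equilibrium with inventory can improve on this family and the benchmark $G=0$:

- If $e<0$, the manufacturer earns $\nu w_1(2-2w_1-h)<\nu/2$.
- If $e=0$, then $s\ge0$. The first-order conditions rule out two stocks above $s$, and Lemma 2(c) shows that the larger stock $y$ is at least $s$. If $y>s$, its holder's left derivative gives $y\le2s$. Hence $A/3\le y\le A/2$ and $s=(A-y)/2$. Replacing $J$ by $y$ in (3) bounds $G$ by an affine function of $y$, which is negative at $A/3$ and equals $P$ at $A/2$.

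We now maximise the strictly concave function $P$ over the half-plane $e\le\epsilon A$. Its unconstrained maximiser is $v_1=-h/4$, $v_2=h/6$, where $e=7h/12$. This is feasible exactly when $h\le h'$, and it gives the formulas in (a).

For $h>h'$, the maximum lies on the line $e=\epsilon A$. There,
$$P=-\frac{28+6\sqrt2}{27}A^2+\frac{D(h)}{18}A-\frac16-\frac23\left(\frac12-h\right)^2.$$
Maximising over $A$ gives the formulas in (b).

For $h<h''$, the maximum is positive and is attained at admissible prices with $e>0$. The manufacturer can approach it through prices with $0<e<\epsilon A$, where the continuation is unique. Every commitment equilibrium must therefore attain it. For $h>h''$, every continuation with inventory has $G<0$, and (3) gives (c).

In the dynamic outcome of Hu et al., the retail prices are $(125-12h)/186$ and $(39+28h)/62$. The retailers jointly earn
$$\frac19+\frac{(1-12h)(229-888h)}{34596}\ge\frac19.$$
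Under commitment, on each of $[0,h']$ and $[h',1/12]$, retail prices are affine in $h$ and the joint profit $\frac29(1-w_1)^2+\frac12y^2+s^2$ is convex. The endpoint values in Table 3 therefore prove the last claim. ∎

*Table 3 Endpoint values*

| $h$ | Retail prices, dynamic | Retail prices, commitment | Joint retailer profit, commitment |
|---|---|---|---|
| $0$ | 0.6720, 0.6290 | 0.6667, 0.6250 | 0.1024 |
| $h'$ | 0.6705, 0.6400 | 0.6626, 0.6351 | 0.1014 |
| $1/12$ | 0.6667, 0.6667 | 0.6483, 0.6635 | 0.0997 |

### D. Proof of Proposition 1

Part (b) follows from Lemma 1 and $G\ge0$. For part (a), it suffices to show that commitment secures more than $B_n(1-h/h_n)$.

**Case (1)** $n=2$.

By Proposition 2, the gain exceeds $(1-12h)/48$ by $h^2/6$ when $h\le h'$. On $[h',1/12]$, the excess is concave. It is positive at both endpoints, since $\Gamma(1/12)>0.0002$.

**Case (2)** $n\ge3$.

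Put $r=\sqrt n$ and $u=1-1/r$. Let the manufacturer choose $w_2=\frac12$ and $w_1=\frac12+e-h$, with $e$ increasing to $1/(2\beta_n)=u^2/(2N)$. By Lemma 2(b), there is eventually exactly one leader, and
$$y\to\frac r{2N},\qquad \Delta\to\frac u{2rN}.$$
Write $\gamma=Nh-u^2/2$. Using (3) and $r^3/N^2<1/3$, we obtain
$$4Nr\,\underline G\ge u-2\nu\gamma-\frac{4r^3}{N^2}\gamma^2\ge u-2\nu\gamma-\frac43\gamma^2=:\Phi(h).$$
The function $\Phi$ is concave, so it suffices to check $h=0$ and $h=h_n$.

At $h=0$, we have $\Phi\ge u+\frac34u^2-\frac13u^4$. This expression increases on $[0,1]$, and it exceeds $0.545$ at $u=1-1/\sqrt3$. On the other hand, with $x=r/N$,
$$4NrB_n=2x-4x^3\le\frac4{3\sqrt6}<0.545.$$

At $h=h_n$, we have $\gamma=\frac3{10}-\frac{u^2}2$. For $n=3$ this gives $\Phi>0.04$. For $n\ge4$, we have $u\ge\frac12$ and $-0.2<\gamma\le0.175$, so $\Phi\ge0.5-0.35-0.054>0$.

**Case (3)** Mixed strategies, $n\ge500$.

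Choose $w_2=\frac12$ and $e=h_n\ge h$, and take any mixed continuation equilibrium. By (3), $\mathbb EG\ge\frac12\mathbb E\Delta-e^2$. If $\mathbb E\Delta>2/N^2$, this exceeds $0.91/N^2>B_n$, as required.

Suppose instead that $\mathbb E\Delta\le2/N^2$. Holding nothing weakly raises the margin, so $\mathbb EU_j\ge\mathbb E(s^+)^2$. Also $\sum_jU_j=sQ-eJ$ and $sQ-n(s^+)^2\le A\Delta$. It follows that
$$\mathbb EJ\le\frac{A\,\mathbb E\Delta}e\le\frac{10}{3N}.$$

Let any one retailer deviate to $y=3/N$, and let $s'$ be the new margin. By (1), $s'\ge(A-J-y)/N$ when $J\le1/4$, and $s'\ge s-y$ always. In both cases,
$$s'\ge\frac{A-J-y}N-\Delta-4yJ.$$
Therefore
$$\mathbb Es'-e\ge\frac1{5N}-\frac{49}{N^2}>\frac1{10N}.$$
The deviation earns at least $y(\mathbb Es'-e)$, so $\sum_j\mathbb EU_j>3n/(10N^2)>1/(4N)$. This contradicts $\sum_jU_j\le sQ\le A^2/N=1/(4N)$. ∎

### E. Proof of Proposition 3

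**Part (a).** In any pure continuation equilibrium, $U_j\ge(s^+)^2$ and $F\le ns^+$. For any $\lambda\ge0$, completing squares in (2) gives
$$\begin{aligned}G+(h-\lambda)J={}&\frac{(1-N\lambda)^2}{4N}-\nu\left(w_1-\tfrac12\right)^2-\left(Q-\tfrac{1-\lambda}2\right)^2-n\left(s^+-\tfrac\lambda2\right)^2\\&-\sum_j\left[U_j-(s^+)^2\right]-\lambda\,(ns^+-F).\end{aligned}\tag{10}$$
Every subtracted term is nonnegative. Taking $\lambda=\min\{h,1/N\}$ and recalling that $G\ge0$ in a commitment equilibrium proves (a).

**Part (b), lower bounds.** Fix $\theta\in(0,1)$. Choose $w_2=\frac12$ and $e=\theta/(2n)$, so that $A/e=n/\theta$. Since $\beta_n\sim n$, every pure continuation has a leader when $n$ is large.

Consider continuations with $k=o(n)$. By (4), $ns\to\theta/2$. It follows that
$$Q=\tfrac12-s,\qquad J=Q-ms\to\frac{1-\theta}2,\qquad 4N\sum_jU_j\to\theta^2,$$
where the last limit uses $s^2\le U_j\le4s^2$. Since $w_1-\frac12=O(1/n)$, equation (2) gives
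$$4NG\to(1-\eta)^2-(\theta-\eta)^2. \tag{11}$$

Such continuations exist. Indeed, $\beta_m\ge k\sqrt m$, so the largest $m$ with $\beta_m\ge n/\theta$ has $k=O(\sqrt n)$. Letting $\theta\to\eta$ in (11), and using (a), proves the limit of $4N\overline G$.

If $\theta>4/27$, every pure continuation has $k=o(n)$. To see this, note that
$$\frac n\theta\ge\alpha_m\ge k\max\left\{\frac{27}4,\sqrt M\right\}.$$
The first bound keeps $M/n$ away from zero, and the second then gives $k=O(\sqrt n)$. Letting $\theta\to\max\{\eta,4/27\}$ within $(4/27,1)$ gives the required lower bound on $\underline G$.

**Part (b), upper bound on $\underline G$.** Only $\eta<4/27$ needs proof. Write
$$\Lambda=(1-\eta)^2-\left(\tfrac4{27}-\eta\right)^2\ge1-2\eta-\tfrac{16}{729}>0.$$
For an arbitrary sequence of prices, we select continuations with $\limsup4NG\le\Lambda$. After the selection, we may pass to a subsequence on which one of the following cases applies and $G>0$. Then (2) gives $Q\to\frac12$.

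**Case (1)** $e\le0$, or $e>0$ and $A/e\ge\alpha_8$.

If $e\le0$, select the profile in Lemma 2(c). Otherwise, select the smallest $m$ with $\alpha_m\le A/e$, which is at most 8. In both situations $F\le8/N$, so $J\to\frac12$. Also $\sum_jU_j\ge J^2/(9n)$. By (2),
$$\limsup4NG\le\tfrac89-2\eta<\Lambda.$$

**Case (2)** $e>0$ and $A/e<\alpha_8$.

Select any pure continuation. It has a leader, because $G>0$. Since $\alpha_8=9+\frac{27}4(n-7)<\frac{27}4n$,
$$ns>ne>\tfrac4{27}A\ge\tfrac4{27}Q.$$
Thus $\liminf2ns\ge4/27$, and (10) with $\lambda=h$ gives $\limsup4NG\le\Lambda$.

**Part (c).** With $\lambda=h$, every subtracted term in (10) must be $o(1/N)$. Hence
$$Q\to\tfrac12,\qquad ns\to\tfrac\eta2,\qquad ns-F\to0,\qquad 4N\sum_jU_j\to\eta^2,$$
and so $J\to(1-\eta)/2$.

Each retailer reorders at most $1/N$, while $F\to\eta/2>0$. Lemma 2(c) therefore forces $e>0$ for large $n$. Then $ks=ns-F\to0$, so $k=o(n)$, and (4) gives $e/s\to1$. Since $s/h\to\frac12$, we have $(w_2-w_1)/h=1-e/h\to\frac12$.

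Finally, $k=J/y$ and $\sqrt M\,s\sim\eta/(2\sqrt n)$. The bounds on $y$ in (4) give the bounds on $k$. ∎
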